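# Redundant constraints improve the generalized greedy algorithm for the multi-knapsack problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

The generalized greedy algorithm ranks the items of a multi-knapsack problem by the ratio of profit to a weighted sum of requirements. A redundant constraint leaves the problem unchanged, but it supplies one more weight. We determine what this is worth on random instances with $n$ items, uniform coefficients, and a fixed number $m$ of binding constraints with capacities proportional to $n$.

If a fixed number $\ell\ge1$ of redundant constraints with uniform coefficients is added, then with high probability the absolute error under the best weights is $n^{-(\ell+2)/(\ell+2m+2)}$, up to logarithmic factors. No $\ell$ nonnegative redundant constraints chosen independently of the instance give a better exponent. If the added constraints are merely slack, the best weights are positive on all of them and beat the optimal dual multipliers by a power of $n$. In the same model, polylogarithmically many redundant constraints, fixed in advance, make the best greedy solution optimal with high probability, and $\Omega(\log n/\log\log n)$ are necessary.

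*Keywords.* Multi-knapsack problem, greedy heuristic, redundant constraints, linear programming relaxation, probabilistic analysis.

## 1. Introduction

Consider $n$ items, of which the $j$th has a profit $c_j\ge0$ and a requirement vector $a_j\in\mathbb R^m_+$, and a capacity vector $b\in\mathbb R^m_+$. The multi-knapsack problem is

$$\max\Big\{\sum_{j=1}^n c_jx_j:\ \sum_{j=1}^n a_jx_j\le b,\ \ x\in\{0,1\}^n\Big\}.\tag{1}$$

We write $z^I$ for its value and $z^{LP}$ for the value of its LP-relaxation.

Rinnooy Kan, Stougie and Vercellis [12] studied the *generalized greedy algorithm*. Given weights $w\in\mathbb R_+^m$, it scans the items by decreasing $c_j/(w\cdot a_j)$ and accepts each one that still fits. Their *simplified* algorithm stops at the first item that does not fit. In proving that the best weights are NP-hard to find, they append $n$ redundant constraints to a knapsack problem, after which suitable weights produce the optimum. Thus the power of the algorithm depends on the formulation, and not only on the feasible set. We ask how much is gained from a few redundant constraints, written down without looking at the instance.

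Let $g_1,\dots,g_n\in\mathbb R^\ell_+$, and append to (1) the $\ell$ constraints $\sum_j g_jx_j\le\sum_j g_j$. They never cause a rejection. With weights $u\in\mathbb R_+^\ell$ on them, the ratios become

$$\varrho_j=\frac{c_j}{w\cdot a_j+u\cdot g_j}.$$

We admit all nonnegative weights that make the denominators positive, and break ties by index. Let $z^G$ and $z^H$ be the largest values, over all such weights, obtained by the generalized and the simplified algorithm respectively.

In our probabilistic model $m$ is fixed, all $c_j$ and $a_{ij}$ are independent and uniform on $[0,1]$, and $b=n\beta$ for a fixed $\beta$. We assume that the $m$ constraints are *binding*, in the sense that

$$\beta=E\big[a_1\,1\{c_1>\lambda^*\cdot a_1\}\big]\quad\text{for some }\lambda^*\in(0,\infty)^m.\tag{2}$$

Here $\lambda^*$ is the limiting dual vector of [8, 12]. Condition (2) holds, for example, if $\beta_1=\dots=\beta_m\in(0,1/2)$. An event holds *with high probability* (whp) if its probability tends to one as $n\to\infty$.

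Put $\gamma_k=k/(k+2m)$. Our main result is that, for fixed $\ell\ge1$ and independent uniform columns $g_j$, whp

$$z^I-z^G=n^{-\gamma_{\ell+2}}\qquad\text{and}\qquad z^I-z^H=n^{-\gamma_\ell}$$

up to logarithmic factors. No choice of the $g_j$ that is independent of the instance improves either exponent. So each redundant constraint gains a power of $n$, and continuing the scan after the first rejection is worth exactly two redundant constraints.

For $\ell=1$ the trivial constraint $\sum_jx_j\le n$ is as good as a random one. In the ordinary knapsack problem, for instance, ranking by $c_j/(a_j+t)$ with the best $t\ge0$ gives error $n^{-3/5}$ up to logarithmic factors, against $n^{-1/2}$ for $t=0$.

The closest earlier result that we know is due to Calvin and Leung [2]. They showed that $\sqrt n\,(z^{LP}-z^G)$ converges in distribution when $m=1$ and $\ell=0$. For general $m$, the analysis in [12] bounds the absolute error by $m\max_jc_j$ and shows that the relative error vanishes. The integrality gap is of order at most $\log^2n/n$ by Lueker [7] and Dyer and Frieze [4]; see [1] for extensions. Our exponents approach this limit as $\ell$ grows.

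In computational work the dual multipliers are a standard choice of weights [9, 10]. Searching over perturbed greedy orders has been tested experimentally [11], and the sample complexity of tuning a greedy rule is studied in [6]. We know of no earlier analysis of the effect of redundant constraints on the error.

Section 2 collects facts about the LP-relaxation. The lower bounds are proved in Section 3 and the upper bounds in Section 4. In Section 5 we deduce that optimal weights violate complementary slackness. Section 6 bounds the number of redundant constraints needed for exact optimality.

## 2. Hyperplanes and the LP-relaxation

In this section and the next, the $g_j\ge0$ are arbitrary deterministic vectors and $0\le\ell\le\log n$. All estimates are uniform in these data. By conditioning, they also apply to random columns that are independent of the instance.

We take $n$ large, use natural logarithms, and put $\Lambda=\log^3n$. Constants depend only on $m$ and $\beta$ unless stated otherwise, and $\kappa$ denotes a positive constant that may change from line to line. We write $x\preceq y$ if $x\le y\log^An$ for a constant $A$.

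For a set $S$ of items, $a(S)$ and $c(S)$ denote its total requirement and profit. For weights $\omega=(w,u)$ let

$$v_j=u\cdot g_j,\qquad d_j=w\cdot a_j+v_j,\qquad H(\omega)=\{j:c_j>d_j\},\qquad Y(\omega)=b-a(H(\omega)).$$

Let $r=\frac12\min_i\lambda_i^*$, and let $W$ be the closed ball of radius $r$ about $\lambda^*$. Fix $\alpha\in(0,1/4]$ such that $w\cdot a\le1/4$ for all $w\in W$ and $a\in[0,2\alpha]^m$. Item $j$ is *small* if $a_j\in[0,\alpha]^m$ and *medium* if $a_j\in[\alpha,2\alpha]^m$. The equivalence of norms on the space of affine functions gives the following fact.

**(F)** Every nonzero affine function $f_0+f\cdot a$ has constant sign and absolute value at least $\kappa(|f_0|+|f|)$ on some cube of side $\kappa$ inside $[\alpha,2\alpha]^m$.

A *range* is an intersection of at most $2m+2$ open or closed halfspaces of $\mathbb R^{1+m+\ell}$. For a range $\mathcal R$, let $\nu(\mathcal R)$ be the number of points $(c_j,a_j,g_j)$ in it, and let $\mu(\mathcal R)=E\,\nu(\mathcal R)$. The first lemma uses the symmetrization of Vapnik and Chervonenkis [13]. Related uniform estimates for knapsack problems appear in [3, 5].

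**Lemma 2.1.** *Whp, every range satisfies $\nu\le8\mu+\Lambda$ and $\mu\le8\nu+\Lambda$.*

**Proof.** Let $\nu'$ refer to an independent instance. For a fixed range, Chebyshev's inequality gives $|\nu'-\mu|\le\mu/2+2$ with probability at least $3/4$. Hence the probability of a violation is at most $4/3$ times the probability that some range has

$$\max(\nu,\nu')\ge2\min(\nu,\nu')+\Lambda/4.$$

For such a range, $s=\nu+\nu'$ satisfies $s\ge\Lambda/4$ and $|\nu-\nu'|\ge s/3$.

Condition on the $n$ unordered pairs formed by the two copies of each item. Ranges cut out at most $(2n+1)^{(m+\ell+2)(2m+2)}=e^{O(\log^2n)}$ subsets of the $2n$ points. For each subset, $\nu-\nu'$ is a sum of at most $s$ independent signs. By Hoeffding's inequality, it reaches $s/3$ in absolute value with probability at most $2e^{-s/18}$. A union bound completes the proof. □

Call an instance *regular* if the conclusion of Lemma 2.1 holds, $|Y(\lambda^*,0)|\le\sqrt{n\log n}$, all $c_j$ and $a_{ij}$ exceed $n^{-2}$, and the items do not all fit together. By (2) we have $EY(\lambda^*,0)=0$ and $\beta\in(0,1/2)^m$, so the instance is regular whp. On a regular instance we may use Lemma 2.1 for ranges that depend on the instance.

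**Lemma 2.2.** *Suppose that $v_j\le1/2$ for at least $n/2$ items. Let $w\ne w'$ lie in $W$ and let $e=(w-w')/|w-w'|$. Then $(Y(w,u)-Y(w',u))\cdot e$ has expectation at least $\kappa n|w-w'|$. On a regular instance it is at least $\kappa n|w-w'|-\Lambda$.*

**Proof.** The quantity equals the sum of $|e\cdot a_j|$ over $H(w,u)\triangle H(w',u)$. By (F), take a cube on which $e\cdot a$ has constant sign and $|e\cdot a|\ge\kappa$. Consider the items with $a_j$ in this cube and $c_j-v_j$ strictly between $w\cdot a_j$ and $w'\cdot a_j$. They are the items of a range with $\mu\ge\kappa n|w-w'|$, and each contributes at least $\kappa$. □

Define the convex function

$$\Phi_u(w)=w\cdot b+\sum_j(c_j-w\cdot a_j-v_j)^+ .$$

By duality, $z^{LP}=\min_{w\ge0}\Phi_0(w)$. Let $\lambda$ be the minimizer of least norm.

**Lemma 2.3.** *Let the instance be regular and let $\max_jv_j\le n^{-1/2}$. Then $\Phi_u$ attains its minimum over $\mathbb R^m$. Every minimizer $w$ satisfies $|w-\lambda^*|\le n^{-1/2}\log n$ and $\|Y(w,u)\|_\infty\le\Lambda$. In particular this holds for $(w,u)=(\lambda,0)$.*

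**Proof.** The vector $Y(w,u)$ is a subgradient of $\Phi_u$ at $w$. The sets $H(\lambda^*,u)$ and $H(\lambda^*,0)$ differ in $O(\sqrt n)$ items, so $|Y(\lambda^*,u)|=O(\sqrt{n\log n})$. By Lemma 2.2, $Y(w,u)\cdot(w-\lambda^*)>0$ on the sphere $|w-\lambda^*|=n^{-1/2}\log n$. Hence $\Phi_u$ increases strictly beyond this sphere along every ray from $\lambda^*$.

At a minimizer, $0$ is a subgradient. So $\|Y(w,u)\|_\infty$ is at most the number of items with $c_j=d_j$. These are the items of a range with $\mu=0$. □

For every $w$ and $S$ we have the standard identity (cf. [1, 4])

$$\Phi_0(w)-c(S)=w\cdot(b-a(S))+\sum_{j\in S\triangle H(w,0)}|c_j-w\cdot a_j|.\tag{3}$$

**Lemma 2.4.** *On a regular instance, let $S$ be feasible with $z^{LP}-c(S)\le\varepsilon$. Then*

(i) *$b-a(S)\in[0,\varepsilon/r]^m$;*

(ii) *$|c_j-\lambda\cdot a_j|\le\varepsilon$ for all $j\in S\triangle H(\lambda,0)$;*

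(iii) *$|S\triangle H(\lambda,0)|\le17\sqrt{n\varepsilon}+\Lambda$.*

**Proof.** Identity (3) with $w=\lambda$ gives (i) and (ii). At most $\sqrt{n\varepsilon}$ terms of its sum exceed $\sqrt{\varepsilon/n}$. By regularity, at most $16\sqrt{n\varepsilon}+\Lambda$ items have $|c_j-\lambda\cdot a_j|\le\sqrt{\varepsilon/n}$. This gives (iii). □

Finally, we use the theorem of Dyer and Frieze [4, Theorem 1], in the form stated in [3, Theorem 2]. For fixed $m$ and $\beta\in(0,1/2)^m$ there are constants $k_1,k_2\ge1$ such that

$$\Pr\{z^{LP}-z^I\ge tk_1n^{-1}\log^2n\}\le2^{-tk_2}\qquad(1\le t\le3k_2^{-1}\log n).$$

We need only the consequence that

$$z^{LP}-z^I\le\Lambda/n\quad\text{whp}.\tag{4}$$

## 3. Lower bounds on the error

A rough count explains the exponents. Moving the separating hyperplane by $N/n$ changes about $N$ items and loses about $N^2/n$ in profit. An error $\varepsilon$ therefore allows $N=\sqrt{n\varepsilon}$. The capacities essentially determine $w$ once $u$ is given, which leaves about $N^\ell$ different choices. Each fills the knapsacks to within $\varepsilon$ with probability about $\varepsilon^m$. If the scan continues, about $n\varepsilon=N^2$ cheap items can serve as the last one.

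The next lemma proves the corresponding probability bounds for arbitrary $g_j$.

**Lemma 3.1.** *There is a constant $A$ such that, for $0\le\ell\le\log n$ and $1/n\le\varepsilon\le\log^{-2}n$,*

$$\Pr\{z^{LP}-z^H\le\varepsilon\}\le(\log n)^{A(\ell+1)}(n\varepsilon)^{\ell/2}\varepsilon^m+o(1),$$

$$\Pr\{z^{LP}-z^G\le\varepsilon\}\le(\log n)^{A(\ell+1)}(n\varepsilon)^{\ell/2+1}\varepsilon^m+o(1).$$

**Proof.** Put $N=\sqrt{n\varepsilon}$. Consider a regular instance on which one of the two algorithms, with weights $\omega=(w,u)$, returns a set $S$ with $z^{LP}-c(S)\le\varepsilon$. We show that $S$ without its last item belongs to a short list that does not depend on that item. The integers $K_1,K_2,K_3\preceq1$ and $M\preceq N$ below are deterministic.

*Step 1: locating the weights.* Call the last item accepted before the first rejection the *pivot*, and scale $\omega$ so that the pivot has ratio $1$. Then $H=H(\omega)\subseteq S$. After the pivot, the residual capacity of some constraint $i_0$ is less than $1$, so at most $1/\alpha$ further medium items are accepted. At most $\Lambda$ items have ratio exactly $1$. Hence

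$$S\setminus H\text{ contains at most }\Lambda+1/\alpha\text{ medium items.}\tag{5}$$

By (5) and Lemma 2.4(iii), the number of medium items in $H\triangle H(\lambda,0)$ is $\preceq N$. They are the items of two ranges, whose total $\mu$ is therefore $\preceq N$. By (F), and since $\lambda\cdot a\le1/4$ for medium items, the contribution of index $j$ to this total is

$$\int_{[\alpha,2\alpha]^m}\big|\min(1,w\cdot a+v_j)-\lambda\cdot a\big|\,da\ \ge\ \kappa\min(1,|w-\lambda|+v_j).$$

Since $N\le\sqrt n$, it follows that

$$|w-\lambda|\preceq N/n,\qquad\sum_j\min(1,v_j)\preceq N.\tag{6}$$

In particular $|w-\lambda^*|=o(1)$.

*Step 2: rounding the weights.* Let $\theta=1/(2\log n)$. By Lemma 2.4(ii), the medium items with $\lambda\cdot a_j+\varepsilon<c_j\le d_j$ belong to $S\setminus H$. By (5), their range has $\mu\preceq1$. By (6), every index with $v_j>\theta$ contributes at least $\alpha^m\theta/2$ to this $\mu$. So there are at most $K_1\preceq1$ such indices.

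Let $X$ consist of the indices of the $K_1$ largest coefficients of each redundant constraint. This set is deterministic, and $|X|\preceq1$. For $j\notin X$ we have $u_hg_{hj}\le\theta$ for all $h$, and hence $v_j\le1/2$.

Rescale each redundant constraint so that $\sum_{j\notin X}g_{hj}$ is $n$ or $0$. This affects neither the available orders nor regularity. In the first case (6) gives $u_h\preceq N/n$.

Round the coordinates of $\omega$ down to multiples of $1/n$, and replace $u_h$ by $0$ if constraint $h$ vanishes outside $X$. Call the result $\hat\omega=(\hat w,\hat u)$. For some $M\preceq N$ we have $\|\hat w-\lambda\|_\infty\le M/n$, and $\hat\omega$ lies in the deterministic set of *anchors*

$$n^{-1}\mathbb Z^{m+\ell}\cap\big(W\times[0,M/n]^\ell\big).$$

Put $\hat d_j=\hat w\cdot a_j+\hat u\cdot g_j$ and $\eta_j=(m+\sum_hg_{hj})/n$. Then

$$\hat d_j\le d_j\le\hat d_j+\eta_j\quad(j\notin X),\qquad\sum_{j\notin X}\eta_j\le m+\ell.\tag{7}$$

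*Step 3: the items accepted after the pivot.* Call a vector $B\in[n^{-2},1]^m$ *dyadic* if its coordinates are powers of $2$, and put

$$D_B=\sum_{j\notin X}\int_{0\le a\le B}(\hat w\cdot a+\hat u\cdot g_j)\,da.$$

We claim that, for some $K_2\preceq1$, every $k\in S\setminus H$ has a dyadic $B$ with

$$a_k\le B,\qquad(1-\varrho_k)D_B\le K_2.\tag{8}$$

This is clear if $\varrho_k=1$. Otherwise, for $z\in[\varrho_k,1)$ let $R(z)$ be the residual capacity after all items of ratio greater than $z$ have been scanned. Since $R(z)\ge a_k$, there is a dyadic $B(z)$ with

$$B_i(z)/2<\min(1,R_i(z))\le B_i(z)\qquad(i=1,\dots,m).$$

The function $B(z)$ is monotone. It divides $[\varrho_k,1)$ into $O(\log n)$ intervals on which it is constant.

Let $I$ be the interior of such an interval, $|I|$ its length, and $B$ the value on it. Every item with ratio in $I$ and $\alpha B\le a_j\le2\alpha B$ fits when it is scanned. It uses at least $\alpha B_{i_0}$ of a residual capacity that is at most $B_{i_0}$. So there are at most $1/\alpha$ such items, and their range has $\mu\preceq1$. For $j\notin X$ and $a\le2\alpha B$ we have $w\cdot a+v_j\le3/4$, and therefore

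$$\mu\ \ge\ |I|\sum_{j\notin X}\int_{\alpha B\le a\le2\alpha B}(w\cdot a+v_j)\,da\ \ge\ \alpha^{m+1}|I|\,D_B\ \ge\ \alpha^{m+1}|I|\,D_{B(\varrho_k)}.$$

Summing over the intervals proves (8) with $B=B(\varrho_k)$.

For any anchor, define the disjoint sets

$$F=\{j\notin X:\ c_j>\hat d_j+\eta_j\},$$

$$P=X\cup\bigcup_{B\text{ dyadic}}\{j:\ a_j\le B,\ \ (1-K_2/D_B)\hat d_j\le c_j\le\hat d_j+\eta_j\}.$$

Each of the $O(\log^mn)$ ranges in this union has $\mu\le|X|+K_2+m+\ell$. So on a regular instance $|P|\preceq1$ for every anchor. For the anchor obtained from $\omega$, (7) and (8) give

$$F\subseteq H\subseteq S\subseteq F\cup P.$$

*Step 4: a short list.* Fix an index $j$. For each anchor with $|b-a(F\setminus\{j\})|\le K_3$, form *$j$-candidates* as follows. Order $P\setminus\{j\}$ by arbitrary weights. Run the greedy scan on this set with capacity $b-a(F\setminus\{j\})$, and interrupt it at any moment. Add the accepted items to $F\setminus\{j\}$. The list of pairs (anchor, $j$-candidate) depends only on the items other than $j$.

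Suppose that $j$ is the last item accepted into $S$. Then $\varrho_j\le1$, so $j\notin F$. By Lemma 2.4(i) and $|P|\preceq1$, we can choose $K_3\preceq1$ so that the anchor obtained from $\omega$ qualifies. All of $F$ is accepted before the first rejection, so the scan of $P$ alone, with capacity $b-a(F)$, makes the same decisions on $P$ as the original scan. Hence $S\setminus\{j\}$ is a $j$-candidate of this anchor.

We bound the length of the list on a regular instance. Every anchor satisfies $F\subseteq H(\hat\omega)\subseteq F\cup P$, so a qualifying anchor has $|Y(\hat\omega)|\preceq1$. Lemma 2.2 applies, because $\sum_{k\notin X}\hat u\cdot g_k\le\ell M=o(n)$. It shows that, for each of the $(M+1)^\ell$ values of $\hat u$, the number of qualifying $\hat w$ is $\preceq1$.

The order on $P$ is determined by the signs of at most $|P|^2$ linear forms $d_k/c_k-d_{k'}/c_{k'}$ in the $m+\ell$ weights. These have at most $(2|P|^2+1)^{m+\ell}$ sign patterns, and each order gives at most $|P|+1$ candidates. The list therefore has length at most

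$$L=(\log n)^{A'(\ell+1)}N^\ell$$

for a constant $A'$.

*Step 5: the last item.* Condition on all items except $j$. If the list is longer than $L$, the instance is not regular, whatever item $j$ is. Otherwise fix a pair $(\hat\omega,S')$ in the list, and suppose that it arises as above, with $j$ the last item and $S=S'\cup\{j\}$. By Lemma 2.4(i), $a_j$ lies in a prescribed cube of volume $(\varepsilon/r)^m$.

If $j\notin X$, then $c_j$ must also lie in an interval determined by $a_j$ and $\hat\omega$. For the simplified algorithm $j$ is the pivot, so by (7) the interval has length $\tau_j=\eta_j$. For the generalized algorithm, Lemma 2.4(ii) and (7) give

$$\hat w\cdot a_j-M\eta_j-\varepsilon\ \le\ \lambda\cdot a_j-\varepsilon\ \le\ c_j\ \le\ d_j\ \le\ \hat w\cdot a_j+(M+1)\eta_j,$$

so the length is $\tau_j=\varepsilon+(2M+1)\eta_j$.

Summing over $j$ and over the list, we bound the required probability by

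$$o(1)+L\,(\varepsilon/r)^m\Big(|X|+\sum_{j\notin X}\tau_j\Big).$$

The last factor is $\preceq1$ for the simplified algorithm. It is $\preceq n\varepsilon+N\le2n\varepsilon$ for the generalized one. □

**Theorem 3.2.** *Assume (2) and fix $\ell\ge0$. There is a constant $A=A(m,\beta,\ell)$ such that, for any columns $g_j\ge0$ independent of the instance, whp*

$$z^I-z^G\ge n^{-\gamma_{\ell+2}}\log^{-A}n,\qquad z^I-z^H\ge n^{-\gamma_\ell}\log^{-A}n.$$

**Proof.** We have $(n\varepsilon)^{k/2}\varepsilon^m=1$ at $\varepsilon=n^{-\gamma_k}$. Apply Lemma 3.1 with $\varepsilon=2n^{-\gamma_k}\log^{-A}n$, where $k=\ell+2$ or $k=\ell$ and $A$ is large. Then use (4). □

## 4. Upper bounds on the error

We now fix $\ell\ge1$ and make the following assumption.

**(G)** The columns $g_j$ are independent of each other and of the instance. They have a common distribution on $[0,1]^\ell$, not depending on $n$, whose support spans $\mathbb R^\ell$ linearly.

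This covers uniform columns, and for $\ell=1$ it covers $g_j\equiv1$. In this section and the next, constants may also depend on $\ell$ and on this distribution.

Let $\varepsilon=n^{-\gamma}$, where $\gamma=\gamma_\ell$ for the simplified algorithm and $\gamma=\gamma_{\ell+2}$ for the generalized one. In both cases put

$$p=(n\varepsilon)^{-\ell/2}\log^{-m}n.$$

For each $\omega$ we define a set $\Gamma_\omega$ of residual capacities from which the algorithm finishes well. For the simplified algorithm, $\Gamma_\omega=[0,\varepsilon]^m$.

For the generalized algorithm, say that $y$ *reaches* $T$ if the scan of the items of ratio at most $1$, started with capacity $y$, has at some moment accepted exactly $T$. Call $T$ *cheap* if $\sum_{j\in T}(d_j-c_j)\le\varepsilon\log^4n$. Let $\Gamma_\omega$ be the set of $y\in[0,\alpha]^m$ that reach a cheap $T$ with $y-a(T)\in[0,\varepsilon]^m$. This set depends only on the small items.

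**Lemma 4.1.** *If $w\in W$ and $\sum_hu_h\le\varepsilon$, then $\Pr\{\operatorname{vol}\Gamma_\omega<p\}\le n^{-\kappa}$.*

**Proof.** For the simplified algorithm, $\operatorname{vol}\Gamma_\omega=\varepsilon^m=(n\varepsilon)^{-\ell/2}\ge p$. Consider the generalized algorithm, for which $n\varepsilon^{m+1}=(n\varepsilon)^{-\ell/2}$ is a negative power of $n$.

The number of small items is binomial with parameters $n$ and $\alpha^m$. The ratio of its probability at $k$ to the Poisson probability with the same mean is

$$\Pr\{\mathrm{Po}(n-n\alpha^m)=n-k\}\big/\Pr\{\mathrm{Po}(n)=n\}=O(1).$$

So we may assume that the small items form a Poisson process. Regard $t=1-\varrho_j$ as the arrival time of item $j$, and put $\bar v=E\,v_1$. Since $c_j=(1-t)d_j$ and $d_j\le1$, the pairs $(t,a)$ with $0\le t\le1$ have intensity $n(w\cdot a+\bar v)\,dt\,da$. We extend the process to all $t\ge0$.

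Fix $y\in[\alpha/2,\alpha]^m$, and write $V(R)=\prod_iR_i$. The successive residual capacities $R^0=y,R^1,\dots$ form a Markov chain. In state $R$ the waiting time is exponential with rate

$$q(R)=nV(R)(w\cdot R/2+\bar v),$$

and the next accepted requirement has density proportional to $w\cdot a+\bar v$ on $0\le a\le R$.

This density is a mixture of $m+1$ product densities. In type $0$, all $a_i/R_i$ are uniform. In type $i\ge1$, $a_i/R_i$ has density $2x$ and the other coordinates are uniform. Thus the increment $\xi_i=\log\big(R_i/(R_i-a_i)\big)$ is a standard exponential, except in type $i$. There it is distributed as the maximum of two standard exponentials and has mean $3/2$.

Let $\theta=3/(2m+1)$. The mean of $\xi_i-\theta\sum_{i'}\xi_{i'}$ is $0$ in type $i$, is $1-\theta m\le0$ in type $0$, and is $-1/2$ in the other types. These variables have uniformly bounded exponential moments near the origin.

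Put $s=\lceil2\log n\rceil$ and fix $\delta>0$. By the exponential Markov inequality and union bounds, the following hold with probability at least $1-n^{-\kappa}$:

(a) $V(R^s)\le1/n$;

(b) $\log(1/R^k_i)\le\theta\log(1/V(R^k))+\delta\log n$ for all $i$ and all $k\le s$;

(c) $V(R^k)\ge n^{-\delta}V(R^{k-1})$ for $1\le k\le s$;

(d) the waiting time in $R^k$ is at most $\log n/q(R^k)$ for all $k<s$.

Let $\sigma\le s$ be the first index with $V(R^\sigma)\le1/(n\varepsilon)$, and let $T$ consist of the first $\sigma$ accepted items. Since $\ell\ge1$,

$$\theta(1-\gamma)=\frac3{2m+1}\cdot\frac{2m}{\ell+2m+2}<\frac{3}{\ell+2m+2}\le\gamma.$$

So (b) and (c), with $\delta$ small enough, give $R^\sigma_i\ge\varepsilon$ for all $i$.

The rates decrease along the chain. By (d), the $k$th item of $T$ arrives by time $s\log n/q(R^{k-1})$. Since $V(R^{k-1})>1/(n\varepsilon)$ and $w\cdot R\ge rV(R)^{1/m}$, this time is $O\big((n\varepsilon^{m+1})^{1/m}\log^2n\big)<1$. Thus $T$ consists of actual items.

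By (G), every coordinate of $g_1$ has positive mean, so $v_j=O(\bar v)$. The $k$th item of $T$ therefore has $d_j=O(w\cdot R^{k-1}/2+\bar v)$, and

$$d_j-c_j=t\,d_j=O\Big(\frac{\log^2n}{nV(R^{k-1})}\Big)=O(\varepsilon\log^2n).$$

Hence $T$ is cheap.

Call $y$ *good* if it reaches a cheap $T$ such that all coordinates of $y-a(T)$ are at least $\varepsilon$ and $V(y-a(T))\le1/(n\varepsilon)$. By Fubini's theorem and Markov's inequality, with probability at least $1-n^{-\kappa}$ the good points fill at least half of $[\alpha/2,\alpha]^m$. With probability $1-O(n\varepsilon^{m+1})$, no item of ratio at most $1$ has $a_j\in[0,\varepsilon]^m$. Assume both events.

The set $\{R\in[0,1]^m:V(R)\le1/(n\varepsilon)\}$ has volume $O(\log^{m-1}n/(n\varepsilon))$. So the good points give rise to at least $\kappa n\varepsilon/\log^{m-1}n$ distinct sets $T$.

If $y$ reaches $T$, then so does every $y'$ with $a(T)\le y'\le y$: the accepted items still fit, and the rejected ones still do not. Thus $a(T)+[0,\varepsilon]^m\subseteq\Gamma_\omega$ for each of these sets $T$.

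These cubes are disjoint. A common point of two of them would reach two sets $T\subsetneq T'$, and the items of $T'\setminus T$ would have requirements in $[0,\varepsilon]^m$. We conclude that

$$\operatorname{vol}\Gamma_\omega\ge\kappa n\varepsilon^{m+1}/\log^{m-1}n\ge p.\qquad\square$$

Let $N=\lceil\sqrt{n\varepsilon}\,\log^{A_0}n\rceil$, with a constant $A_0$ to be chosen. Let $\Omega$ be the set of $(w,u)\in n^{-1}\mathbb Z^{m+\ell}$ with

$$|w-\lambda^*|\le2n^{-1/2}\log n,\qquad0\le u_h<N/n\quad(h=1,\dots,\ell).$$

Then $|\Omega|\preceq N^\ell n^{m/2}$, and $\sum_hu_h\le\min(\varepsilon,n^{-1/2})$ on $\Omega$.

**Lemma 4.2.** *If $A_0$ is large enough, then whp some $\omega\in\Omega$ satisfies $Y(\omega)\in\Gamma_\omega$.*

**Proof.** We compare visits of $Y(\omega)$ to $\Gamma_\omega$ with visits to the cube $Q=[-3\Lambda,3\Lambda]^m$. The powers of $\log n$ hidden in $\preceq$ will not depend on $A_0$.

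Call $\omega$ *rich* if $\operatorname{vol}\Gamma_\omega\ge p$. For rich $\omega$ put

$$\varphi_\omega=\frac{1_{\Gamma_\omega}}{\operatorname{vol}\Gamma_\omega}-\frac{1_Q}{\operatorname{vol}Q},$$

and otherwise put $\varphi_\omega=0$. This function is determined by the small items and vanishes outside $Q$. It satisfies $\int\varphi_\omega=0$, $\int|\varphi_\omega|\le2$ and $|\varphi_\omega|\le1/p$. Let $Z_\omega=\varphi_\omega(Y(\omega))$ and $Z=\sum_{\omega\in\Omega}Z_\omega$. Both $|\Omega|$ and $1/p$ are polynomially bounded, so events of probability $O(e^{-\kappa\Lambda})$ contribute $o(1)$ in total to the sums below, and we ignore them.

A sum of $k\ge3$ independent uniform vectors on a fixed cube in $\mathbb R^m$ has a density $f$ with

$$\|f\|_\infty=O(k^{-m/2}),\qquad\|\nabla f\|_\infty=O(k^{-(m+1)/2}).\tag{9}$$

This follows by Fourier inversion in each coordinate, since $\int|t|^i\,|\sin t/t|^k\,dt=O(k^{-(i+1)/2})$ for $i=0,1$.

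*Visits to $Q$.* On a regular instance, fix one of the $N^\ell$ values of $u$ and round a minimizer from Lemma 2.3 to the grid. This changes $H$ in at most $16m+\Lambda$ items, and so gives an $\omega\in\Omega$ with $Y(\omega)\in Q$.

Let $E_0$ be the set of medium items with $c_j>1/2$. It has at least $\kappa n$ elements, except with probability $e^{-\kappa n}$, and it lies in $H(\omega)$ for all $\omega\in\Omega$. Condition on the index set $E_0$ and on all other items. The requirements in $E_0$ are then independent and uniform on a cube, so $Y(\omega)$ has conditional density $O(n^{-m/2})$. With Lemma 4.1, this shows that the expected number of non-rich $\omega$ with $Y(\omega)\in Q$ is $\preceq|\Omega|n^{-m/2-\kappa}$, which is $o(N^\ell)$. Therefore

$$\text{whp at least }N^\ell/2\text{ rich }\omega\in\Omega\text{ have }Y(\omega)\in Q.\tag{10}$$

The same density bound gives, for all $\omega,\omega'\in\Omega$,

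$$|E\,Z_\omega Z_{\omega'}|=O(n^{-m/2}/p).\tag{11}$$

*Cancellation for distant pairs.* Let $\Delta=n|\omega-\omega'|\ge\Lambda$. By (G), no nonzero linear form in $(a,g)$ vanishes on all of $[\alpha,2\alpha]^m\times\operatorname{supp}g_1$. By compactness of the unit sphere of such forms, there is a finite list of pairs $(C,U)$ with the following properties. Each $C$ is a cube in $[\alpha,2\alpha]^m$, each $U$ has $\Pr\{g_1\in U\}>0$, and every unit form has constant sign and absolute value at least $\kappa_0$ on one of the sets $C\times U$. Here $\kappa_0>0$ is a constant.

Take the pair for the form with coefficients $\omega'-\omega$. After exchanging $\omega$ and $\omega'$ if necessary, the sign is positive. Then

$$E_1=\{j:\ a_j\in C,\ g_j\in U,\ d_j<c_j\le d_j+\kappa_0\Delta/n\}$$

lies in $H(\omega)\setminus H(\omega')$, and so is disjoint from $E_0$. It has at least $\kappa\Delta$ elements, except with probability $e^{-\kappa\Lambda}$.

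Condition on the index sets $E_0,E_1$ and on all other items. This fixes $\varphi_\omega$ and $\varphi_{\omega'}$, and

$$Y(\omega')=y'-a(E_0),\qquad Y(\omega)=y-a(E_0)-a(E_1),$$

where $y,y'$ are fixed and $a(E_0),a(E_1)$ are independent sums as in (9). Integrate first over $a(E_1)$. Since $\int\varphi_\omega=0$ and $Q$ has diameter $O(\Lambda)$, the gradient bound shows that the conditional mean of $Z_\omega$ is $O(\Lambda\Delta^{-(m+1)/2})$. Integrating next over $a(E_0)$ gives

$$|E\,Z_\omega Z_{\omega'}|\preceq n^{-m/2}\Delta^{-(m+1)/2}.\tag{12}$$

*Counting the distant pairs that matter.* The difference $Y(\omega)-Y(\omega')$ is a sum of $n$ independent bounded vectors, each nonzero with probability $O(\Delta/n)$. By Bernstein's inequality it lies within $\Lambda\sqrt\Delta$ of its mean, except with probability $O(e^{-\kappa\Lambda})$. The product $Z_\omega Z_{\omega'}$ vanishes unless both vectors lie in $Q$. So among the pairs with $\Delta\ge\Lambda$ we need only consider those with

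$$|EY(\omega)-EY(\omega')|\le2\Lambda\sqrt\Delta.\tag{13}$$

We have $|EY(w,u)-EY(w,u')|=O(N)$, and by Lemma 2.2,

$$|EY(w,u')-EY(w',u')|\ge\kappa n|w-w'|.\tag{14}$$

Thus (13) implies $\Delta=O(N+\Lambda\sqrt\Delta)$, and so $\Delta=O(N)$.

Fix $\omega$, and consider the $\omega'$ that satisfy (13) with $2^{k-1}<\Delta\le2^k$. There are $O(2^{k\ell})$ choices for $u'$. For each of them, (13) and (14) confine $w'$ to a set of diameter $O(\Lambda2^{k/2}/n)$, which leaves $\preceq2^{km/2}$ choices. By (12), these $\omega'$ contribute $\preceq n^{-m/2}2^{k(\ell-1/2)}$.

Sum over $2^k=O(N)$ and over $\omega$, and use (11) for the $\preceq|\Omega|$ pairs with $\Delta<\Lambda$. This gives

$$EZ^2\preceq N^\ell/p+N^{2\ell-1/2}.$$

If the event in (10) holds and no $Y(\omega)$ lies in $\Gamma_\omega$, then $Z\le-N^\ell/(2\operatorname{vol}Q)$. By Markov's inequality for $Z^2$, this has probability $\preceq(N^\ell p)^{-1}+N^{-1/2}$. Since $N^\ell p\ge(\log n)^{A_0\ell-m}$, the probability tends to zero when $A_0$ is large. □

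**Theorem 4.3.** *Assume (2) and* (G)*, with $\ell\ge1$ fixed. There is a constant $A$ such that whp*

$$z^{LP}-z^G\le n^{-\gamma_{\ell+2}}\log^An,\qquad z^{LP}-z^H\le n^{-\gamma_\ell}\log^An.$$

*Weights achieving these bounds can be found in a list of $O(n^{3m/2})$ vectors that does not depend on the instance.*

**Proof.** Take a regular instance and an $\omega$ as in Lemma 4.2. Since $Y(\omega)\ge0$, the algorithm first accepts all of $H(\omega)$. At some moment it has therefore accepted a set $S=H(\omega)\cup T$ with $b-a(S)\in[0,\varepsilon]^m$, where $T$ is cheap. For the simplified algorithm $T$ is empty. Later acceptances only increase the profit.

Apply (3), using $z^{LP}\le\Phi_0(w)$. The first term is $O(\varepsilon)$. The items of $S\setminus H(w,0)$ lie in $T$ and satisfy $|c_j-w\cdot a_j|\le d_j-c_j$. The items of $H(w,0)\setminus S$ satisfy $0<c_j-w\cdot a_j\le\ell N/n$, and by regularity there are $O(N)$ of them. Hence

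$$z^{LP}-c(S)=O(\varepsilon\log^4n+N^2/n)\preceq\varepsilon.$$

Finally, $(n\varepsilon)^{\ell/2}\le n^{m\gamma_\ell}$ for both algorithms and $\gamma_\ell<1$, so $|\Omega|=O(n^{3m/2})$. □

## 5. Optimal weights of slack constraints

Example 2.2 of [12] is a three-item instance on which the optimal dual multipliers are not the best weights. We can now show that this is typical when slack constraints are present, and that the loss is a power of $n$.

Enlarge (1) by $\ell$ constraints $\sum_jg_{hj}x_j\le n\beta'_h$, with fixed numbers

$$\beta'_h>E[g_{h1}]\,\Pr\{c_1>\lambda^*\cdot a_1\}\qquad(h=1,\dots,\ell).\tag{15}$$

These constraints need not be redundant. For uniform $g_j$, this is the uniform case of the model in [12] with $m$ binding and $\ell$ strictly slack constraints.

**Theorem 5.1.** *Assume (2),* (G) *and (15), with $\ell\ge1$ fixed. There is a constant $A$ such that the following hold whp for the generalized greedy algorithm on the enlarged problem.*

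(i) *The error under optimal weights lies between $n^{-\gamma_{\ell+2}}\log^{-A}n$ and $n^{-\gamma_{\ell+2}}\log^An$.*

(ii) *Every optimal set of weights has $u_h>0$ for all $h$.*

(iii) *The optimal dual multipliers have $u=0$, and all weights with $u=0$ have error at least $n^{-1/(m+1)}\log^{-A}n$.*

**Proof.** Let $z^{LP}$ still refer to (1). By Lemmas 2.1, 2.3 and 2.4, whp every set $S$ that is feasible for (1) and has $c(S)\ge z^{LP}-1$ differs from $H(\lambda^*,0)$ in $o(n)$ items. By (15) and the law of large numbers, every such set leaves slack greater than $1$ in each added constraint.

By (4), the enlarged problem therefore has value $z^I$. Moreover, for any weights, such a set is the output on the enlarged problem if and only if it is the output when the added capacities are ignored. Indeed, in a run with this output no added constraint can cause a rejection.

Theorems 3.2 and 4.3 now give (i). Apply Theorem 3.2 with constraint $h$ deleted. It shows that all weights with $u_h=0$ have error at least $n^{-\gamma_{\ell+1}}\log^{-A}n$. Since $\gamma_{\ell+1}<\gamma_{\ell+2}$, this gives (ii).

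An optimal solution of the LP-relaxation of (1) agrees with the indicator of $H(\lambda,0)$ outside at most $\Lambda$ items. So it satisfies the added constraints strictly, and their multipliers vanish by complementary slackness. Theorem 3.2 with $\ell=0$ completes (iii), as $\gamma_2=1/(m+1)$. □

## 6. The number of constraints needed for optimality

The construction in [12] uses $n$ redundant constraints to make the best greedy solution optimal. If the constraints have to serve all capacities, linearly many are necessary in the worst case.

**Example 6.1.** Let $m=1$ and $c_j=a_j=1+2^{-j}$. Every set $S$ is the unique optimum for the capacity $b=a(S)$. Suppose that $\ell$ redundant constraints give $z^G=z^I$ for all capacities. Then all $2^n$ sets occur as outputs.

After the first rejection at most one more item is accepted, so every output is an initial segment of the order together with at most one item. The order is that of increasing $u\cdot g_j/a_j+\delta j$, for small $\delta>0$. Hence the initial segments are cut out by halfspaces from the points $(g_j/a_j,\,j)\in\mathbb R^{\ell+1}$. The Sauer–Shelah lemma gives

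$$(n+1)\sum_{i\le\ell+2}\binom ni\ge2^n,$$

and so $\ell\ge n/2-O(\sqrt{n\log n})$.

On random instances far fewer constraints are needed.

**Theorem 6.2.** *Assume (2).*

(i) *There is a constant $\kappa>0$ such that, if $\ell\le\kappa\log n/\log\log n$ and the columns $g_j\ge0$ are independent of the instance, then $z^G<z^I$ whp.*

(ii) *If $\ell\ge\log^{19}n$, the redundant constraints $\sum_{j\equiv h\ (\mathrm{mod}\ \ell)}x_j\le n$ $(h=1,\dots,\ell)$ give $z^H=z^G=z^I$ whp.*

**Proof.** (i) By (4) and Lemma 3.1 with $\varepsilon=\Lambda/n$,

$$\Pr\{z^G=z^I\}\le(\log n)^{O(\ell+1)}n^{-m}+o(1).$$

This tends to zero if $\kappa$ is small.

(ii) We use Section 2 only with $\ell=0$. Call item $j$ *critical* if $|c_j-\lambda\cdot a_j|\le\Lambda/n$. We first show that whp no critical item has $a_j\in[0,\log^{-4}n]^m$.

Fix all items except $j$. Changing item $j$ changes $Y(\cdot,0)$ by $O(1)$. By Lemmas 2.2 and 2.3, the vectors $\lambda$ of all regular completions therefore lie within $O(\Lambda/n)$ of each other. So the probability that the instance is regular and $j$ is such an item is $O(n^{-1}\Lambda\log^{-4m}n)$. The sum over $j$ tends to zero.

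Let $S^*$ be an optimal solution. By (4) and Lemma 2.4(ii), whp it differs from $H(\lambda,0)$ only in critical items. Put

$$w=(1-n^{-1}\log^8n)\lambda,\qquad\tau=n^{-1}\log^9n.$$

Every critical item has $\lambda\cdot a_j\ge r\log^{-4}n$. It follows that $c_j-w\cdot a_j>0$ for $j\in S^*$, while $c_j-w\cdot a_j<\tau$ for $j\notin S^*$.

By regularity, the set $J=\{j:0<c_j-w\cdot a_j\le\tau\}$ has $O(\log^9n)$ elements. By the symmetry of the items, it is a uniformly random subset given its size. Two distinct random indices are congruent modulo $\ell$ with probability at most $1/\ell$. So whp the elements of $J$ lie in distinct residue classes.

Give weight $\tau$ to the classes that meet $J\setminus S^*$, and weight $0$ to the others. Then $H(w,u)=S^*$, and both algorithms accept this set. □

We have not tried to optimize the exponent $19$. The exact order of the number of constraints needed for optimality remains open, as do the powers of the logarithm in Theorems 3.2 and 4.3.
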